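# Minimax efficiency of estimated weights in high-dimensional distributed learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weighted average of local estimates is efficient when the weights are the inverse covariance matrices, but in high dimensions these matrices cannot be estimated consistently. We determine how much efficiency can still be guaranteed. In a Gaussian model, each agent has $n$ residual vectors of dimension $p$, and its covariance lies within a known factor $\kappa$ of a known working covariance. We assume that $p/n\to\gamma\in(0,\infty)$ and that the average leverage of every agent tends to zero. For every linear functional of the parameter, the minimax efficiency over all estimators converges to a limit given by a polynomial approximation problem. One unbiased one-shot estimator comes arbitrarily close to this limit for all functionals at once, with no upper limit on the number of agents. The limit reduces to an elementary formula or a one-variable maximum when $\gamma\le1/2$, $\gamma\ge9/8$ or $\kappa\le16$. It connects the Kantorovich bound $4\kappa/(\kappa+1)^2$ with the Reed–Mallett–Brennan law $1-\gamma$. For $\gamma\ge2$, no estimator improves on the worst-case efficiency of the fixed working weights by more than 21%.

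*Keywords:* distributed learning, generalized least squares, Kantorovich inequality, minimax efficiency

## 1. Introduction

In one-shot distributed learning, each of $K$ agents estimates a common $p$-dimensional parameter and reports once to a server, which forms a weighted average. When the agents are heterogeneous, the choice of weights determines the efficiency.

Zhu, Li and Wang (2021) weight by the estimated inverse covariance matrices, which gives the weighted least-square estimator (WLSE). Gu and Chen (2022) establish the efficiency of such weights in fixed dimension, under a growth condition on $K$. Dobriban and Sheng (2021) compute the loss of scalar weights in proportional dimension. Lu, Ma, Li and Hou (2022) propose the weighted average estimator (WAVE), which uses diagonal weights only. They argue that full matrices need not be transmitted, and suggest that the estimation error in those matrices can make WLSE worse than WAVE. Their theory needs $p=O(n^\nu)$ with $\nu<1$ and a bound on $K$.

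Diagonal weights do lose efficiency in general. Take two bivariate estimates with unit variances and correlations $\pm r$. Each coordinate of WAVE has variance $1/2$, against $(1-r^2)/2$ for the true matrix weights.

Two classical laws describe the extreme ways of choosing weights. If fixed weights are wrong by a condition number at most $\kappa$, the worst-case efficiency is $4\kappa/(\kappa+1)^2$ (Kantorovich, 1948; Bloomfield and Watson, 1975; Knott, 1975). If a scalar signal is estimated using the inverse of a sample covariance matrix, the efficiency tends to $1-p/n$ (Reed, Mallett and Brennan, 1974).

Many weights between these extremes have been studied, mostly for minimum-variance portfolios. They include shrinkage toward fixed weights (Frahm and Memmel, 2010), its combination with a ridge (Bodnar, Parolya and Thorsén, 2024), and nonlinear eigenvalue shrinkage (Ledoit and Péché, 2011; Ledoit and Wolf, 2017). Donoho and Ghorbani (2018) optimize eigenvalue shrinkage for a condition number loss in the spiked model. These works optimize within a class of rules. The closest minimax results over all estimators concern regression, either with known design covariance (Dicker, 2016) or with unrestricted coefficients (Mourtada, 2022).

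This leaves a basic question: with $n$ observations per agent and heterogeneity at most $\kappa$, what is the best efficiency that any method can guarantee? We answer it for Gaussian data, when $p/n\to\gamma$ and the average leverage of every agent vanishes.

**(a)** We find the limiting minimax efficiency for every $\gamma\in(0,\infty)$, every $\kappa>1$ and every linear functional. The lower bound covers biased and nonlinear estimators that see all the raw data. The upper bound is achieved, to any prescribed accuracy, by a one-shot weighted average.

**(b)** We evaluate the limit when $\gamma\le1/2$, $\gamma\ge9/8$ or $\kappa\le16$. For $\gamma<1$, learned matrix weights improve the worst-case efficiency of fixed weights by a factor that is unbounded in $\kappa$. For $\gamma>1$, that factor is at most $\{1+\sqrt{\gamma/(\gamma-1)}\}/2$, whatever $\kappa$ is.

The upper bound uses unbiased estimates of matrix polynomials, in the spirit of Kong and Valiant (2017). The lower bound uses a higher-order information inequality (Bhattacharyya, 1946). Its main step is to show that, for an arbitrary invariant estimator, certain derivatives of the mean are exactly the divided differences of one scalar function.

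We write $|u|$ for the Euclidean norm, $\preceq$ for the positive semidefinite order, and $f[s_0,\dots,s_m]$ for a divided difference. We put $(n)_m=n(n-1)\cdots(n-m+1)$ and
$$\varepsilon=1/\kappa,\qquad \theta=1-\varepsilon,\qquad J=[\varepsilon,1].$$
Constants $c,C>0$ may depend on $\gamma$, $\kappa$ and fixed tuning choices, but not on $p$, $K$, the design or the covariances.

Section 2 develops the estimator, Section 3 states the main results, Section 4 gives numerical values, and Section 5 discusses limitations. The proofs are in the Appendix.

## 2. Methodologies

Agent $j=1,\dots,K$ observes vectors in $\mathbb R^p$,
$$Y_j\sim N(G_j\beta,\Sigma_j),\qquad X_{j1},\dots,X_{jn}\sim N(0,\Sigma_j),\tag{1}$$
all independent. The parameter $\beta\in\mathbb R^d$ is unknown. The $p\times d$ matrices $G_j$ are known, and $\sum_jG_j^\top G_j$ is invertible. Each $\Sigma_j$ is unknown, with spectrum in $J$.

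Distributed estimation of a common mean has this form. Suppose agent $j$ has $n+1$ observations from $N(\beta,C_j)$, with sample mean $\hat\beta_j$, and suppose $\kappa^{-1}\Lambda_j\preceq C_j\preceq\Lambda_j$ for a known working covariance $\Lambda_j$. Take
$$G_j=\sqrt{n+1}\,\Lambda_j^{-1/2},\qquad Y_j=G_j\hat\beta_j,\qquad \Sigma_j=\Lambda_j^{-1/2}C_j\Lambda_j^{-1/2}.$$
The $X_{ji}$ are orthonormal contrasts of the observations, multiplied by $\Lambda_j^{-1/2}$. For diagonal $\Lambda_j$, ordinary least squares in (1) is WAVE with the working variances as its weights. The case $K=d=1$ of (1) is the minimum-variance portfolio or beamforming problem.

After a linear change of parameter, we assume throughout that $\sum_jG_j^\top G_j=I_d$. Least squares is then $\hat\beta_0=\sum_jG_j^\top Y_j$. Define
$$V=\Big(\sum_jG_j^\top\Sigma_j^{-1}G_j\Big)^{-1},\qquad h=\max_j\frac1p\operatorname{tr}(G_jG_j^\top).$$
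Here $V$ is the covariance of generalized least squares with known $\Sigma_j$, and $\varepsilon I\preceq V\preceq I$. The number $h\le 1$ is the largest average leverage of an agent. For $a\ne0$, the minimax ratio is
$$\mathcal R(a)=\inf_{\hat\psi}\ \sup_{\beta,\Sigma_1,\dots,\Sigma_K}\frac{\mathbb E(\hat\psi-a^\top\beta)^2}{a^\top Va},$$
where $\hat\psi$ ranges over all estimators based on all the data. Its reciprocal is the minimax efficiency.

Our weights are unbiased estimates of polynomials of the covariance. For $f(t)=\sum_rb_rt^r$ and independent $X_1,\dots,X_n\sim N(0,\Sigma)$, put
$$\hat f=\sum_r\frac{b_r}{(n)_r}\sum_{i_1,\dots,i_r\ \mathrm{distinct}}X_{i_1}X_{i_1}^\top\cdots X_{i_r}X_{i_r}^\top.\tag{2}$$
This matrix is symmetric and has mean $f(\Sigma)$. For a probability measure $\mu$ on $J$, define
$$N_{\gamma,\mu}(f;t)=\sum_{m\ge1}\gamma^m\int (s_1\cdots s_m)^2f[t,s_1,\dots,s_m]^2\,d\mu^{m},$$
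$$\ell_{\gamma,\mu}(f;t)=\{1-tf(t)\}^2+t^2N_{\gamma,\mu}(f;t).\tag{3}$$

**Proposition 2.1.** *Let $f$ be a fixed polynomial, and let $p\to\infty$ with $p/n\to\gamma\in(0,\infty)$. The following hold uniformly over $\Sigma$ with spectrum in $J$, where $\mu$ denotes the empirical spectral distribution of $\Sigma$.*

1. *In operator norm, $\mathbb E(\hat f\Sigma\hat f)=2f(\Sigma)-\Sigma^{-1}\{I-\ell_{\gamma,\m}(f;\Sigma)\}+o(1)$.*
2. *For every matrix $G$ with $p$ rows and every $u\in\mathbb R^p$,*
$$\mathbb E|G^\top\{\hat f-f(\Sigma)\}u|^2\le Cp^{-1}\operatorname{tr}(GG^\top)|u|^2.$$

Thus $\ell_{\gamma,\mu}(f;t)$ is the fraction of information lost along an eigenvector with eigenvalue $t$. Its first term comes from using $f(t)$ in place of $1/t$, and its second from estimating $f(\Sigma)$. Define
$$\boxed{\,L(\gamma,\kappa)=\sup_{\mu}\ \inf_{f\ \mathrm{polynomial}}\ \max_{t\in J}\ \ell_{\gamma,\mu}(f;t).\,}\tag{4}$$
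The constant $f=2/(1+\varepsilon)$ shows that $L\le L_\infty:=\theta^2/(1+\varepsilon)^2<1$.

Fix $L'\in(L,1)$ and put $\delta=(L'-L)/4$. For a polynomial $f$, the quantity $\max_t\ell_{\gamma,\mu}(f;t)$ is a continuous function of finitely many moments of $\mu$. By compactness, there is a finite list $\mathcal F$ such that every $\mu$ has some $f\in\mathcal F$ with $\max_t\ell_{\gamma,\mu}(f;t)<L+\delta$.

We keep only members that serve some $\mu$. Each then satisfies $|1-tf(t)|<1$, so it is positive on $J$. Choose $\eta\in(0,1/2)$ so small that replacing $\gamma$ by $\gamma/(1-2\eta)$ changes $\ell$ by at most $\delta$, uniformly over $f\in\mathcal F$, $\mu$ and $t$.

**Algorithm 1.**

1. Each agent splits its vectors $X_{ji}$ into two batches of size $\lfloor\eta n\rfloor$ and a third batch containing the rest.
2. It estimates the moments $p^{-1}\operatorname{tr}\Sigma_j^r$ by applying (2) to the first batch. It selects the $f_j\in\mathcal F$ with the smallest estimated $\max_t\ell_{\gamma,\mu}(f;t)$.
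3. It applies (2) with $f_j$ to the second and third batches, obtaining $B_j$ and $A_j$. It sends $Y_j,A_j,B_j$.
4. With $B=\sum_jG_j^\top B_jG_j$, the server returns
$$\hat\beta=\hat\beta_0+(B^2+\sqrt h\,I)^{-1}B\sum_jG_j^\top A_j(Y_j-G_j\hat\beta_0).\tag{5}$$

***Comparison with WAVE and WLSE.*** Fixed weights correspond to a constant $f$. Their worst-case efficiency is at least
$$e_\infty=1-L_\infty=\frac{4\kappa}{(\kappa+1)^2},$$
since the matrix Kantorovich inequality gives $\operatorname{Cov}(\hat\beta_0)\preceq V/e_\infty$ (Marshall and Olkin, 1990). Inverse sample covariance weights correspond to $f(t)\propto1/t$. For $\gamma<1$, substituting $f(t)=(1-\gamma)/t$ in (3) gives $\ell\equiv\gamma$, the Reed–Mallett–Brennan loss.

## 3. Theoretical analysis

We consider sequences of models (1) with $p\to\infty$, under the following conditions.

- **(C1)** $\kappa>1$ is fixed and known.
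- **(C2)** $p/n\to\gamma\in(0,\infty)$.
- **(C3)** $h\to0$.

Condition (C1) imposes no sparsity and no relation between the eigenvectors of different agents. Condition (C2) allows $p>n$. In the common mean problem with diagonal $\Lambda_j$, the number $h$ is the largest weight that WAVE gives to an agent, averaged over coordinates. It equals $1/K$ when the working covariances are equal, so $K$ may then diverge at any rate. Condition (C3) also holds, for any $K$, when $d=o(p)$.

**Theorem 3.1.** *Under (C1)–(C3), the following hold.*

1. *For every $L'\in(L(\gamma,\kappa),1)$, the estimator (5) is unbiased. For all large $p$, all $\beta$ and all $\Sigma_j$ with spectrum in $J$,*
$$\operatorname{Cov}(\hat\beta)\preceq\frac{V}{1-L'}.$$
2. *For every sequence of nonzero vectors $a$,*
$$\mathcal R(a)\longrightarrow\frac1{1-L(\gamma,\kappa)}.$$

The limit depends on neither the design nor the functional. The next result evaluates it.

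**Theorem 3.2.** *Let $\gamma>0$ and $\kappa>1$.*

1. *If $\gamma\le\theta/2$, then*
$$\frac1{L(\gamma,\kappa)}=\frac1\gamma+\frac{4\kappa}{(\kappa-1)^2}.\tag{6}$$
2. *For all $\gamma$ and $\kappa$,*
$$\sqrt{L(\gamma,\kappa)}\ \ge\ \sup_{0<x<\gamma^{-1/2}}\frac{\theta\sqrt{1-\gamma x^2}}{\varepsilon+\sqrt{1-2\theta x+\theta^2/\gamma}}.\tag{7}$$
3. *Equality holds in (7) if $\gamma>\theta/2$ and at least one of $\gamma\le1/2$, $\gamma\ge9/8$, $\kappa\le16$ holds.*

The proof identifies weight functions whose polynomial approximations are minimax for all spectra at once. In case 1 the function has the form $b_0+b_1/t$, a mixture of the WAVE and WLSE weights. In case 3 it has the form $1+b_1/(t+k)$ with $k>0$. A ridge therefore enters when $p/n$ passes $(1-1/\kappa)/2$.

**Corollary 3.1.** *Write $e=1-L(\gamma,\kappa)$.*

1. *If $\gamma<1$, then $e>1-\gamma$, and $e\to1-\gamma$ as $\kappa\to\infty$.*
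2. *If $\gamma>1$, then for every $\kappa>1$,*
$$1\le\frac e{e_\infty}\le\frac12\Big(1+\sqrt{\frac\gamma{\gamma-1}}\Big).$$
3. *Under (C1), (C3) and $p/n\to\infty$, we have $\mathcal R(a)\to1/e_\infty$. The fixed weights are then asymptotically minimax.*

Result 2 gives a precise sense in which full matrices need not be sent. In the worst case they gain at most 21% over the working weights when $\gamma\ge2$, and at most 3% when $\gamma\ge10$.

## 4. Numerical values

Table 1 evaluates Theorem 3.2 at $\kappa=10$, where it covers every $\gamma$. The entries are limits computed from the formulas.

*Table 1. Limiting worst-case efficiencies for $\kappa=10$.*

| $\gamma$ | 0.1 | 0.25 | 0.45 | 1 | 2 | 10 |
|---|---|---|---|---|---|---|
| Minimax, $1-L$ | 0.905 | 0.777 | 0.632 | 0.415 | 0.360 | 0.335 |
| Reed–Mallett–Brennan, $1-\gamma$ | 0.900 | 0.750 | 0.550 | – | – | – |
| Kantorovich, $e_\infty$ | 0.331 | 0.331 | 0.331 | 0.331 | 0.331 | 0.331 |

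## 5. Concluding remarks

Under (C1)–(C3), formula (4) gives the exact limiting worst-case cost of learning the weights. No estimator can reduce this cost, even with unlimited communication.

The results have several limitations. The data are Gaussian, the local sample sizes are equal, and $\kappa$ and the working covariances are known. In particular, the diagonal weights considered here are fixed, whereas Lu et al. estimate them. The upper bound controls every quadratic loss, but the lower bound concerns one linear functional at a time. Agents with non-vanishing average leverage are not covered.

When $1/2<\gamma<9/8$ and $\kappa>16$, Theorem 3.1 still applies, but we have not evaluated (4) and do not claim equality in (7).

## Appendix: Proof of main theorems

For a function $g$ of $\mathbf s=(s_1,\dots,s_m)$ and for $z\in\mathbb C$, write
$$\|g\|_m^2=\int(s_1\cdots s_m)^2|g|^2\,d\mu^m,\qquad I_\mu(z)=\int\frac{s^2}{|z-s|^2}\,d\mu(s).$$

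**Proof of Proposition 2.1.** Take $\Sigma=\operatorname{diag}(s_1,\dots,s_p)$. Put $\Xi_i=X_iX_i^\top-\Sigma$ and $\Delta=\hat f-f(\Sigma)$. The divided differences of a monomial are complete homogeneous symmetric polynomials. Expanding (2) therefore gives
$$\Delta_{ab}=\sum_{m\ge1}\frac1{(n)_m}\sum_{i_1,\dots,i_m\ \mathrm{distinct}}\ \sum_{a=a_0,a_1,\dots,a_m=b}f[s_{a_0},\dots,s_{a_m}]\prod_{l=1}^m(\Xi_{i_l})_{a_{l-1}a_l}.$$
We have $\mathbb E\Xi_{ab}\Xi_{a'b'}=s_as_b(\delta_{aa'}\delta_{bb'}+\delta_{ab'}\delta_{ba'})$. Two terms of the sum are thus uncorrelated unless they use the same samples, with each sample carrying the same unordered edge in both.

Let $a\ne b$. A term with a self-avoiding walk is correlated only with itself. There are $O(p^{m-2})$ other walks, and each of their terms is correlated with $O(1)$ terms. Hence
$$\mathbb E\Delta_{ab}^2=s_as_b\sum_{m\ge1}n^{-m}\sum_{a_1,\dots,a_{m-1}}f[s_a,s_{a_1},\dots,s_{a_{m-1}},s_b]^2\prod_{l=1}^{m-1}s_{a_l}^2+O(p^{-2}).$$
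The same count gives $\mathbb E\Delta_{ab}^2\le C/p$ for all $a,b$, including $a=b$.

The law of the data is invariant under coordinate sign changes, so $\mathbb E(\Delta\Sigma\Delta)$ is diagonal. Its $a$-th entry is $\sum_bs_b\mathbb E\Delta_{ab}^2=s_aN_{\gamma,\mu}(f;s_a)+o(1)$. Result 1 follows from the identity $t(f^2+N)=2f-(1-\ell)/t$.

The same symmetry makes distinct entries above the diagonal uncorrelated. For unit vectors $g,u$, the off-diagonal part of $g^\top\Delta u$ thus has variance at most $C/p$. The diagonal part has $L^2$ norm at most $\sqrt{C/p}\sum_a|g_au_a|\le\sqrt{C/p}$. Summing over the columns of $G$ proves result 2. ∎

**Proof of Theorem 3.1.** *Proof of result 1.* Put $A=\sum_jG_j^\top A_jG_j$, $\tau=h^{1/4}$ and $\hat u=(B^2+\tau^2I)^{-1}Ba$. Then
$$a^\top\hat\beta=\sum_j\lambda_j^\top Y_j,\qquad\lambda_j=A_jG_j\hat u+G_j(a-A\hat u).$$
The $\lambda_j$ are independent of the $Y_j$, and $\sum_jG_j^\top\lambda_j=a$. So $a^\top\hat\beta$ is unbiased, with variance $\mathbb E\sum_j\lambda_j^\top\Sigma_j\lambda_j$.

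Condition on the first batches. Put $F=\sum_jG_j^\top f_j(\Sigma_j)G_j$ and $u=F^{-1}a$, and note that $cI\preceq F\preceq CI$. By independence and Proposition 2.1(2), every fixed $w$ satisfies
$$\mathbb E|(A-F)w|^2+\mathbb E|(B-F)w|^2\le Ch|w|^2,\qquad\sum_j\mathbb E|A_jG_jw|^2\le C|w|^2.\tag{8}$$
Let $u'=F^{-1}u$. Substituting $a=Bu+(F-B)u$ and then $u=Bu'+(F-B)u'$ in the definition of $\hat u$ gives
$$|\hat u-u|\le\frac\tau2|u'|+|(F-B)u'|+\frac1{2\tau}|(F-B)u|.$$
Hence $\mathbb E|\hat u-u|^2\le C\sqrt h\,|a|^2$. The vector $\hat u$ is conditionally independent of the $A_j$, so (8) yields
$$\mathbb E\sum_j|\lambda_j-A_jG_ju|^2\le C\sqrt h\,|a|^2.\tag{9}$$

Let $\mu_j$ be the spectral distribution of $\Sigma_j$. Call $j$ bad if $\max_t\ell_{\gamma,\mu_j}(f_j;t)>L+2\delta$. Proposition 2.1(1), applied to the third batches, gives
$$\mathbb E\sum_ju^\top G_j^\top A_j\Sigma_jA_jG_ju\le2a^\top u-(1-L-3\delta)u^\top V^{-1}u+C\sum_{j\ \mathrm{bad}}|G_ju|^2+o(|a|^2).\tag{10}$$
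The first two terms on the right sum to at most $a^\top Va/(1-L-3\delta)$.

It remains to average the sum over bad agents. By Proposition 2.1(2), each diagonal entry of the estimate of $\Sigma_j^r$ has variance $O(1/p)$. The moment estimates are therefore uniformly consistent, and $\max_j\mathbb P(j\text{ bad})\to0$.

Let $u^{(j)}$ be the value of $u$ when $f_j$ is replaced by a fixed member of $\mathcal F$. It is independent of $f_j$. The resolvent identity gives $c|G_ju^{(j)}|\le|G_ju|\le C|G_ju^{(j)}|$, and so
$$\mathbb E\sum_{j\ \mathrm{bad}}|G_ju|^2\le C\max_j\mathbb P(j\text{ bad})\sum_j\mathbb E|G_ju|^2=o(|a|^2).$$
Combine this with (9), (10) and $a^\top Va\ge\varepsilon|a|^2$. All the bounds are uniform in $a$, which proves result 1.

Result 2 needs three lemmas. Let $T,S\subset J$ be disjoint nonempty sets with $|T|+|S|=p$. Index the coordinates by $T\cup S$, and let $\Sigma_0e_x=xe_x$. Put $\iota=|T|/\sum_{t\in T}t$. Let $v$ be the unit vector supported on $T$ with $v_t=(\iota t/|T|)^{1/2}$. Then $v^\top\Sigma_0^{-1}v=\iota\in[1,\kappa]$.

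Let $\mathcal O$ be the group of orthogonal matrices fixing $v$. With $c_m=(n+1)^m+m!\,2^m(n+1)^{m-1}$, define
$$L_p=\inf_{f:T\cup S\to\mathbb R}\frac1{|T|}\sum_{t\in T}\Big[\{1-tf(t)\}^2+t^2N_p(f;t)\Big],$$
$$N_p(f;t)=\sum_{m\ge1}\frac1{c_m}\sum_{s_1,\dots,s_m\in S\ \mathrm{distinct}}(s_1\cdots s_m)^2f[t,s_1,\dots,s_m]^2.$$
Constant functions show that $L_p\le L_\infty$.

**Lemma A.1.** *Let $X_0,\dots,X_n$ be independent $N(0,\Sigma_0)$. Let $\phi(X_0,\dots,X_n)$ be square integrable and invariant under the simultaneous action of $\mathcal O$. Then $w=\mathbb E(\phi\,v^\top\Sigma_0^{-1}X_0)$ satisfies*
$$w^2\le(1-L_p)\,\iota\operatorname{Var}\phi.$$

*Proof.* Put $\Psi(\Sigma)=\mathbb E_\Sigma(\phi\,\Sigma^{-1}X_0)$. This map is smooth near $\Sigma_0$, because the likelihood ratio is smooth there as an element of $L^2$. Invariance gives $\Psi(O\Sigma O^\top)=O\Psi(\Sigma)$ for $O\in\mathcal O$. So for every antisymmetric $W$ with $Wv=0$,
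$$D\Psi(\Sigma)[W\Sigma-\Sigma W]=W\Psi(\Sigma).\tag{11}$$
Write $E_{xy}=e_xe_y^\top+e_ye_x^\top$. For $t\in T$ and distinct $s_1,\dots,s_m\in S$, put $P(t)=e_t^\top\Psi(\Sigma_0)$ and
$$P(t,s_1,\dots,s_m)=e_{s_m}^\top D^m\Psi(\Sigma_0)[E_{ts_1},E_{s_1s_2},\dots,E_{s_{m-1}s_m}].$$
We claim that a single function $f$ on $T\cup S$ satisfies
$$P(t,s_1,\dots,s_m)=v_t\,f[t,s_1,\dots,s_m]\qquad(m\ge0).\tag{12}$$

Define $f(t)=P(t)/v_t$ on $T$. For $s\in S$ and $g\perp v$ supported on $T$, take $W=e_sg^\top-ge_s^\top$. The $s$-th coordinate of (11) at $\Sigma_0$ reads
$$\sum_tg_t\{(t-s)P(t,s)-P(t)\}=0.$$
The vector in braces is therefore a multiple of $v$. Call it $-f(s)v$. This defines $f$ on $S$ and proves (12) for $m=1$.

For $m\ge2$, write $x=s_{m-1}$, $y=s_m$ and $s_0=t$, and take $W=e_ye_x^\top-e_xe_y^\top$. Differentiate (11) in the directions $E_{s_0s_1},\dots,E_{s_{m-2}x}$. The commutator of $W$ with $\Sigma_0$ is $(x-y)E_{xy}$. Its commutator with the last direction is $E_{s_{m-2}y}$, and with the other directions it is zero. The $y$-th coordinate gives
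$$(x-y)P(s_0,\dots,s_{m-2},x,y)=P(s_0,\dots,s_{m-2},x)-P(s_0,\dots,s_{m-2},y).$$
This is the recursion for divided differences, so (12) follows by induction.

Next we bound these derivatives by the variance. Put $z_i=\Sigma_0^{-1/2}X_i$. For $x\neq y$, differentiating a Gaussian density in the covariance direction $E_{xy}$ is the same as applying $\partial_x\partial_y$. Hence
$$\sqrt t\,s_1\cdots s_m\,P(t,\mathbf s)=\mathbb E(\phi H_{t,\mathbf s}),$$
where $H_t=z_{0,t}$ and
$$H_{t,\mathbf s}=\sum_{i_1,\dots,i_m=0}^n{:}\,z_{i_1,t}z_{i_1,s_1}\;z_{i_2,s_1}z_{i_2,s_2}\cdots z_{i_m,s_{m-1}}z_{i_m,s_m}\;z_{0,s_m}\,{:}\,.$$
The colons denote the Wick product, that is, the Hermite polynomial with this leading monomial.

These variables are centered. They are orthogonal unless they have the same $t$ and the same set $\{s_1,\dots,s_m\}$. Within such a block, of size $m!$, Wick's formula writes each inner product as a sum over $2^m$ pairings.

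A pairing forces paired factors to have equal sample indices. It links the $2m$ summation indices into cycles and one path joining the two fixed indices $0$, and it contributes $(n+1)^{\#\text{cycles}}$. There are $m$ cycles only if all have length two. In that case the two walks from $t$ have the same edges, so they coincide and the pairing is the identity. Each block of the Gram matrix therefore has row sums at most $c_m$.

Bessel's inequality and (12) now give
$$\operatorname{Var}\phi\ge\frac\iota{|T|}\sum_tt^2\{f(t)^2+N_p(f;t)\},\qquad w=\frac\iota{|T|}\sum_ttf(t).$$
Using $bf$ in the definition of $L_p$ gives $L_p\le1-2bw/\iota+b^2\operatorname{Var}\phi/\iota$ for all real $b$. Minimizing over $b$ proves the lemma. ∎

**Lemma A.2.** *Let $f$ be analytic on an open set $\Omega\supset J$ and real on $J$. Let $\Gamma\subset\Omega\setminus J$ be a cycle winding once about $J$ and zero times about points outside $\Omega$. Suppose that $\gamma\max_\Gamma I_\mu<1$ and that real polynomials $f_k$ converge to $f$ uniformly on $\Gamma$. Then $\ell_{\gamma,\mu}(f_k;\cdot)\to\ell_{\gamma,\mu}(f;\cdot)$ uniformly on $J$.*

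*Proof.* For $g$ analytic on $\Omega$, Hermite's formula is
$$g[t,\mathbf s]=\frac1{2\pi i}\oint_\Gamma\frac{g(z)\,dz}{(z-t)\prod_l(z-s_l)}.$$
Minkowski's inequality gives $\|g[t,\cdot]\|_m\le C_\Gamma\max_\Gamma|g|\,(\max_\Gamma I_\mu)^{m/2}$ for all $m\ge0$. Apply this to $f$ and to $f-f_k$, and sum the geometric series. ∎

The next lemma passes from the discrete problem to (4). Domains like the one in its proof occur in free probability (Biane, 1997).

**Lemma A.3.** *Suppose the uniform distributions on $T$ and $S$ converge weakly to $\pi$ and $\mu$, and $|S|/n\to\gamma$. Suppose $\mu$ dominates a positive multiple of Lebesgue measure on $J$. Then, for every $0<\gamma'<\gamma$,*
$$\liminf L_p\ge\inf_{f\ \mathrm{polynomial}}\int\ell_{\gamma',\mu}(f;t)\,d\pi(t).$$

*Proof. Step 1: weak limits.* Pass to a subsequence on which $L_p$ tends to its lower limit $L^*$. Let $f_p$ attain the infimum defining $L_p$ up to $1/p$.

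Set $f_p[t,\mathbf s]$ and $f_p[\mathbf s]$ to zero when $\mathbf s$ has a repeated entry. For each $m$, the first of these is bounded in $L^2$ of the product of the uniform distributions. So is the second, because for distinct nodes
$$f_p[t,\mathbf s]=f_p[\mathbf s,s]+(t-s)f_p[t,\mathbf s,s].$$
Regard these functions as densities of signed measures and take weak limits along a diagonal subsequence. The limits have densities $F_m(t,\mathbf s)\in L^2(\pi\otimes\mu^m)$ and $g_m(\mathbf s)\in L^2(\mu^m)$, both symmetric in $\mathbf s$. Lower semicontinuity of $L^2$ norms gives
$$\int\Big[\{1-tF_0(t)\}^2+t^2\sum_{m\ge1}\gamma^m\|F_m(t,\cdot)\|_m^2\Big]d\pi(t)\le L^*.\tag{13}$$
Tuples with a repeated entry have vanishing mass, so they are negligible by Cauchy–Schwarz. The divided difference identities therefore pass to the limit almost everywhere:
$$g_m(\mathbf s,y)-g_m(\mathbf s,y')=(y-y')g_{m+1}(\mathbf s,y,y'),\tag{14}$$
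$$F_m(t,\mathbf s)=g_{m+1}(\mathbf s,s)+(t-s)F_{m+1}(t,\mathbf s,s).\tag{15}$$
By (13) and (15), $\|g_m\|_m=O(\gamma^{-m/2})$.

*Step 2: the limits come from an analytic function.* The set $\Omega=\{z:\gamma I_\mu(z)>1\}$ is open by Fatou's lemma. It contains $J$, where $I_\mu=\infty$.

Fix $z_0\in\Omega$ and let $\varrho$ be the probability density with respect to $\mu$ that is proportional to $y^2/(|z_0-y|^2+\tau)$. For small $\tau>0$,
$$q(z):=\int|z-y|^2\varrho(y)^2y^{-2}\,d\mu(y)<\gamma$$
at $z_0$, and hence near $z_0$. For such $z$ and $m\ge0$, define the averaged Newton series
$$\Phi_m(z,\mathbf s)=\sum_{r\ge1}\int g_{m+r}(\mathbf s,y_1,\dots,y_r)\prod_{l<r}(z-y_l)\,d(\varrho\mu)^r.$$
By Cauchy–Schwarz, the $r$-th term has norm $O(\gamma^{-m/2}(q/\gamma)^{(r-1)/2})$. So $\Phi_m$ is an $L^2$-valued analytic function of $z$, with $\|\Phi_m\|_m=O(\gamma^{-m/2})$.

Multiply the $r$-th term of $\Phi_{m+1}(z,\mathbf s,s)$ by $z-s=(z-y_r)+(y_r-s)$ and use (14). The result is the $r$-th term of $\Phi_m(z,\mathbf s)$ plus $U_r-U_{r-1}$, where
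$$U_r=\int g_{m+1+r}(\mathbf s,s,y_1,\dots,y_r)\prod_{l\le r}(z-y_l)\,d(\varrho\mu)^r.$$
Since $U_r\to0$, summing over $r$ gives
$$\Phi_m(z,\mathbf s)=g_{m+1}(\mathbf s,s)+(z-s)\Phi_{m+1}(z,\mathbf s,s).\tag{16}$$

At each $z\in\Omega$, system (16) has only one solution with norms $O(\gamma^{-m/2})$. Indeed, the difference $D_m$ of two solutions satisfies $D_m=(z-s)D_{m+1}$. Integrating in $s$ against $\varrho\mu$ gives $\|D_m\|_m\le\sqrt q\,\|D_{m+1}\|_{m+1}$, and iterating gives $D_m=0$.

The local definitions therefore agree, and $f=\Phi_0$ is analytic on $\Omega$ and real on $J$. By (13), (15) and uniqueness, $F_m(t,\cdot)=\Phi_m(t,\cdot)$ for $\pi$-almost every $t$.

Iterating (16) gives
$$f(z)=\sum_{r=1}^mg_r(s_1,\dots,s_r)\prod_{l<r}(z-s_l)+\Phi_m(z,\mathbf s)\prod_{l\le m}(z-s_l).$$
Divide by $\prod_{l\le m}(z-s_l)$ and integrate along a contour close to $J$. Only the term $r=m$ survives on the right, so $g_m=f[s_1,\dots,s_m]$ almost everywhere. The same identity then gives $\Phi_m(z,\mathbf s)=f[z,\mathbf s]$ for $z\notin J$, and by continuity for $z\in J$. Thus (13) says that $\int\ell_{\gamma,\mu}(f;t)\,d\pi\le L^*$.

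*Step 3: polynomial approximation.* The function $I_\mu$ decreases in $|\operatorname{Im}z|$, so the complement of $\Omega$ in the Riemann sphere is connected. By Runge's theorem, polynomials converge to $f$ locally uniformly on $\Omega$. They may be taken real, because $f(\bar z)=\overline{f(z)}$.

The set $\{\gamma'I_\mu\ge1\}$ contains $J$, and $I_\mu$ is continuous off $J$ and vanishes at infinity. This set is therefore a compact subset of $\Omega$. Choose a cycle surrounding it in $\Omega$ and apply Lemma A.2 with $\gamma'$. Since $\ell_{\gamma',\mu}\le\ell_{\gamma,\mu}$, the lemma follows. ∎

*Proof of result 2.* Result 1 gives $\limsup\mathcal R(a)\le1/(1-L)$. We prove the lower bound in three steps.

*Step 1: a finite-sample bound.* Take $|a|=1$ and restrict to $\beta=ba$ with $b\in\mathbb R$. By rotating each agent's coordinates, assume $G_ja=\alpha_jv$, where $\sum_j\alpha_j^2=1$. Let $\Sigma_j=O_j\Sigma_0O_j^\top$, with $O_j$ independent and Haar distributed on $\mathcal O$. Then
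$$V^{-1}a=\iota a+Z,\qquad Z=\sum_j\alpha_jG_j^\top O_j(\Sigma_0^{-1}v-\iota v).$$
The vector $\Sigma_0^{-1}v-\iota v$ is orthogonal to $v$ and has norm at most $\kappa$. Hence $a^\top Z=0$ and $\mathbb E|Z|^2\le\kappa^2hp/(p-1)$. It follows that
$$\iota^2\,\mathbb E(a^\top Va)=\iota+\mathbb E(Z^\top VZ)\le\iota(1+2\kappa^2h).$$

Suppose an estimator has worst-case ratio $R<\infty$. Average it over independent rotations from $\mathcal O$ of each agent's data, and call the result $\bar\psi$. By Jensen's inequality, when every $\Sigma_j$ equals $\Sigma_0$,
$$\mathbb E_b(\bar\psi-b)^2\le R(1+2\kappa^2h)/\iota\qquad\text{for all }b.$$
The bias is smooth and bounded in $b$. So $\frac d{db}\mathbb E_b\bar\psi\ge1-1/p$ at some $b$, which we fix.

Let $\phi_j$ be the conditional expectation of $\bar\psi$ given agent $j$'s data. It is an $\mathcal O$-invariant function of $(Y_j-b\alpha_jv,X_{j1},\dots,X_{jn})$. By independence, $\sum_j\operatorname{Var}\phi_j\le\operatorname{Var}\bar\psi$.

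With $w_j$ as in Lemma A.1, we have $\frac d{db}\mathbb E_b\bar\psi=\sum_j\alpha_jw_j$. Cauchy–Schwarz and that lemma give $(1-1/p)^2\le(1-L_p)\iota\operatorname{Var}\bar\psi$. Consequently
$$\mathcal R(a)\ge\frac{(1-1/p)^2}{(1+2\kappa^2h)(1-L_p)}.\tag{17}$$

*Step 2: choice of the spectrum.* Fix $0<\gamma''<\gamma'<\gamma$ and a probability measure $\mu_0$ on $J$. Let $\mu$ be the mixture of $\mu_0$, with weight $\gamma''/\gamma'$, and the uniform distribution on $J$. Then $\ell_{\gamma',\mu}\ge\ell_{\gamma'',\mu_0}$.

The integral $\int\ell_{\gamma'',\mu_0}(f;t)\,d\pi$ is convex in the polynomial $f$. It is continuous and affine in $\pi$, which ranges over the compact convex set of probability measures on $J$. The minimax theorem (Fan, 1953) therefore provides $\pi$ with
$$\inf_f\int\ell_{\gamma'',\mu_0}(f;t)\,d\pi=\inf_f\max_t\ell_{\gamma'',\mu_0}(f;t).$$
Choose disjoint sets $T,S$, with $|T|=\lceil\sqrt p\rceil$, whose uniform distributions converge to $\pi,\mu$. Apply (17) and Lemma A.3, and take the supremum over $\mu_0$. This gives
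$$\liminf\mathcal R(a)\ge\frac1{1-L(\gamma'',\kappa)}\qquad\text{for every }\gamma''<\gamma.\tag{18}$$

*Step 3: left continuity in $\gamma$.* Let $\mathcal R_{p,n}$ be the minimax ratio for $K=d=1$ and $G_1=e_1$. In this model $h=1/p$ and $V=\min\{\lambda^\top\Sigma\lambda:\lambda_1=1\}$. The minimizer $\lambda$ satisfies $\Sigma\lambda=Ve_1$ and $|\lambda|^2\le\kappa V$.

In dimension $p_2$, keep the first coordinate and a random set of $p_1-1$ others. The retained covariance has spectrum in $J$. Its oracle variance is at most $V$ plus the sum of $\lambda_i^2$ over the deleted coordinates. Averaging over the random set gives
$$\mathcal R_{p_2,n}\le\Big(1+\kappa\frac{p_2-p_1}{p_2-1}\Big)\mathcal R_{p_1,n}.$$
Let $p_i/n\to\gamma_i$, with $\gamma_1<\gamma<\gamma_2$. By (18) and result 1,
$$\frac1{1-L(\gamma,\kappa)}\le\frac{1+\kappa(1-\gamma_1/\gamma_2)}{1-L(\gamma_1,\kappa)}.$$
Let $\gamma_1$ and $\gamma_2$ tend to $\gamma$. Since $L$ is nondecreasing in $\gamma$, it is left continuous. Letting $\gamma''\uparrow\gamma$ in (18) completes the proof. ∎

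**Proof of Theorem 3.2.** *Lower bounds.* Take $\mu=\delta_s$ with $s\in J$. Let $\zeta=w+iy$ satisfy $y>0$ and $|\zeta-s|^2=\gamma s^2$. For a polynomial $f$, Newton's formula gives
$$f(w)=f(t)+(w-t)\sum_{m\ge1}f[t,\underbrace{s,\dots,s}_m](w-s)^{m-1}.$$
By Cauchy–Schwarz,
$$|1-tf(w)|^2\le\ell_{\gamma,\mu}(f;t)\Big\{1+(w-t)^2\sum_{m\ge1}\frac{(w-s)^{2m-2}}{(\gamma s^2)^m}\Big\}=\ell_{\gamma,\mu}(f;t)\frac{|\zeta-t|^2}{y^2}.$$
Since $\{1-\varepsilon f(w)\}-\varepsilon\{1-f(w)\}=\theta$, the cases $t=\varepsilon$ and $t=1$ yield
$$\sqrt L\ge\frac{\theta y}{|\zeta-\varepsilon|+\varepsilon|\zeta-1|}.\tag{19}$$
The choice $s=1$, $w=1-\gamma x$ proves (7).

If $\gamma\le\theta/2$, take $w=(1+\varepsilon)/2$ and $s=w/(1-\gamma)$, which lies in $J$. Then $y^2=w^2\gamma/(1-\gamma)$, and (19) gives
$$1/L\le1/L_\infty+(1-\gamma)/\gamma.$$
The right side equals the right side of (6).

*Upper bounds.* Let $0<x\le1$ with $\gamma x^2<1$, and put
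$$f(t)=b_0+\frac M{1-x+xt},\qquad\xi=\xi(t)=\frac t{1-x+xt}\le1.$$
For $m\ge1$,
$$f[t,\mathbf s]=\frac{M(-x)^m}{(1-x+xt)\prod_l(1-x+xs_l)}.$$
The Taylor polynomials of $f$ at $1$ converge uniformly on circles $|z-1|=\rho<1/x$. For $\rho$ close to $1/x$, such a circle surrounds $J$, and on it
$$\gamma I_\mu\le\gamma\max_{s\in J}s^2/(\rho-1+s)^2<1.$$
Lemma A.2 therefore applies for every $\mu$. Summing the series in (3) gives
$$L\le\max_{t\in J}\Big\{(1-b_0t-M\xi)^2+M^2\xi^2\frac{\gamma x^2}{1-\gamma x^2}\Big\}.\tag{20}$$
For $\gamma<1$, take $x=1$ and $b_0=2(1-M)/(1+\varepsilon)$. The bound becomes $(1-M)^2L_\infty+M^2\gamma/(1-\gamma)$. Minimizing over $M$ gives
$$1/L\ge1/L_\infty+(1-\gamma)/\gamma\qquad(\gamma<1).\tag{21}$$
This proves result 1.

*Proof of result 3.* Let $\gamma>\theta/2$, and define $r=r(x)\ge0$ by
$$r^2=1-2\theta x+\theta^2/\gamma=1-\gamma x^2+(\theta-\gamma x)^2/\gamma.$$
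Choose $x\in(0,\min\{1,\theta/\gamma\})$ satisfying
$$\varepsilon\gamma xr=(\theta-\gamma x)(1-\theta x).\tag{22}$$
Such a root exists by continuity. At $x=0$ the left side is smaller. If $\gamma\ge\theta$, it is larger at $x=\theta/\gamma$. If $\gamma<\theta$, it is larger at $x=1$, because
$$\gamma^2r(1)^2-(\theta-\gamma)^2=\theta(1-\gamma)(2\gamma-\theta)>0.$$

Set $b_0=1$, $M=\gamma xr$, $L_1=M^2/(1-\gamma x^2)$ and $\xi_0=\xi(\varepsilon)=\varepsilon/(1-\theta x)<1$. The right side of (22) equals $\theta(1-\gamma x^2)-\gamma xr^2$. Hence $M(\varepsilon+r)=\theta(1-\gamma x^2)$, so $\sqrt{L_1}$ is the expression in (7) at this $x$. It suffices to prove $L\le L_1$.

The function maximized in (20) is now
$$Q(t)=(1-t)^2-2M(1-t)\xi+L_1\xi^2.$$
By (22), $M\xi_0=\theta-\gamma x$. Therefore
$$Q(\varepsilon)=\gamma^2x^2+\frac{\gamma x^2(\theta-\gamma x)^2}{1-\gamma x^2}=L_1.\tag{23}$$
Since $1-t=(1-\xi)/(1-x\xi)$,
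$$L_1-Q(t)=(1-t)\Big\{L_1(1+\xi)(1-x\xi)+2M\xi-\frac{1-\xi}{1-x\xi}\Big\}.$$
The last fraction is concave in $\xi$, and its tangent at $\xi_0$ takes the value $\theta^2x$ at $\xi=1$. Replacing the fraction by this tangent gives a concave minorant of the expression in braces. By (23), the minorant vanishes at $\xi_0$. So $Q\le L_1$ on $J$ provided that the minorant is nonnegative at $\xi=1$, that is,
$$2M+2L_1(1-x)\ge\theta^2x.\tag{24}$$
We verify (24) in each case. With $\omega=M/\theta>0$, identity (23) can be written as
$$(1-\gamma x^2)(1-2\omega\xi_0)=\omega^2(1-\xi_0^2).\tag{25}$$

*Case $\gamma\le1/2$.* If $\omega<1/2$, the left side of (25) exceeds $(1-\xi_0)/2$, while the right side is below it. Hence $2M\ge\theta$, which gives (24).

*Case $\gamma\ge9/8$.* Put $q=\gamma x\in(0,1)$. By (23), $L_1\ge q^2$, and so $M\ge q\sqrt{1-q^2/\gamma}$. The left side of (24), divided by $x$, is thus at least
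$$2\gamma\{\sqrt{1-q^2/\gamma}+q-q^2/\gamma\}.$$
This is concave in $q\in[0,1]$. Its endpoint values are $2\gamma$ and $2\sqrt{\gamma^2-\gamma}+2(\gamma-1)$, and both are at least $1$.

*Case $\kappa\le16$.* Put $u=\theta x$. Then $(1-u)\xi_0=\varepsilon$ and $\gamma x^2=u(1-\omega\xi_0)$. By (25), $\omega$ is a positive root of the concave quadratic
$$\chi(y)=(1-u+uy\xi_0)(1-2y\xi_0)-y^2(1-\xi_0^2),$$
and $\chi(0)>0$. Using $1-u\xi_0\ge1-\xi_0$,
$$\frac{4\chi(u/2)}{1-\xi_0}\ge4(1-u)-u^2(1-\xi_0)\ge4(1-u)+\xi_0-1\ge4\sqrt\varepsilon-1\ge0.$$
Hence $\omega\ge u/2$, that is, $2M\ge\theta^2x$. ∎

**Proof of Corollary 3.1.** For $\gamma<1$, inequality (21) gives $L<\gamma$. Taking $x=1$ in (7) and letting $\kappa\to\infty$ gives $L\to\gamma$. This proves result 1.

For $\gamma>1$, take $x=\theta/\gamma$ in (7) and put $r=\sqrt{1-\theta^2/\gamma}$. Then $1-\sqrt L\le\varepsilon(1+r)/(\varepsilon+r)$, while $1-\sqrt{L_\infty}=2\varepsilon/(1+\varepsilon)$. Since $L\le L_\infty$,
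$$1\le\frac{1-L}{1-L_\infty}\le\frac{(1+r)(1+\varepsilon)}{2(\varepsilon+r)}\le\frac{1+r}{2r}.$$
Result 2 follows from $r\ge\sqrt{1-1/\gamma}$.

Finally, let $p/n\to\infty$. Additional residual vectors cannot increase $\mathcal R(a)$, so Theorem 3.1 gives $\liminf\mathcal R(a)\ge1/\{1-L(\gamma,\kappa)\}$ for every finite $\gamma$. By result 2, this bound tends to $1/e_\infty$ as $\gamma\to\infty$. The Kantorovich inequality for $\hat\beta_0$ gives the matching upper bound. ∎
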